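\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ac{{\mathcal A}}
\def\Fc{{\mathcal F}}
\def\Lc{{\mathcal L}}
\def\Mc{{\mathcal M}}
\def\Oc{{\mathcal O}}
\def\hX{\widehat{\mathcal X}^{\,N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ham}{\mathscr H_\lambda}
\newcommand{\Sd}{\mathscr S}
\newcommand{\Coll}{\mathscr C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1: #2.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
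\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Semi-discrete Wasserstein energy and Langevin temperature control:\\
short proofs without dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be a probability measure with a continuous positive density on a convex body in $\R^d$,
and let $E(X)$ be half the squared Wasserstein distance from $\nu$ to a measure with prescribed
masses at the sites $X=(x_1,\ldots,x_N)$. Gu, Guo, and Zhang proved three theorems about this
energy. It is $C^2$ away from collisions. For $d\ge2$, the entropy-regularized control of its
Langevin temperature has a classical value function and an optimal feedback. The Euler chain is
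geometrically ergodic, and its running record approaches the global minimizers.

We give short proofs of all three. For the control theorem, we invert the Hamiltonian at the outset
and solve the resulting semilinear Poisson equation directly. One explicit Lyapunov function then
excludes explosion and collisions and identifies the solution with the value function. Dynamic
programming, fully nonlinear regularity theory, and changes of measure are not needed. For the
energy, we move one facet at a time and use Fubini's theorem, which also removes the Sobolev
hypothesis on the density.

\medskip
\noindent\textbf{Keywords.}
Semi-discrete optimal transport; Laguerre cells; exploratory HJB equation; Poisson equation;
Lyapunov function; geometric ergodicity.
\end{abstract}

\section{Introduction}

The placement of $N$ atoms of given masses so as to approximate a density in the Wasserstein
distance is a nonconvex problem, and Lloyd's iteration can stop at a critical point which is not a
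minimizer. Gu, Guo, and Zhang \cite{GGZ} therefore studied a Langevin dynamics for this energy, with
a temperature chosen by stochastic control. The drift of this dynamics is singular where two sites
meet, so the usual results on controlled diffusions do not apply as they stand.

This paper reproves the three main theorems of \cite{GGZ}, at full strength and without using any
result of that paper. The largest saving is in the control theorem, and it has two sources. First,
the Hamilton--Jacobi--Bellman (HJB) equation involves second derivatives only through the Laplacian,
so it can be solved with estimates for the Poisson equation before any diffusion is constructed.
Second, the gradient of the energy stays bounded near collisions. This makes those estimates uniform
across the collision set, and it allows a single Lyapunov function to do all the probabilistic
localization.

\subsection{Problem formulation}

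Fix $d\ge1$ and $N\ge2$, and put $m:=dN$. The following assumption is in force throughout.

\begin{assumption}[Target measure and masses]\label{ass}
The set $\Omega\subset\R^d$ is compact and convex, and its interior $\Omega^\circ$ is nonempty. The
probability measure $\nu$ on $\Omega$ has a strictly positive density $\rho\in C(\Omega)$. The
masses $p=(p_1,\ldots,p_N)$ are positive and have sum one.
\end{assumption}

For $X=(x_1,\ldots,x_N)\in\R^m$, let
\[
 \mu_X:=\sum_{i=1}^Np_i\delta_{x_i},\qquad E(X):=\frac12W_2^2(\nu,\mu_X).
\]
We write $E_*:=\inf E$ and $\Mc_*:=\{E=E_*\}$. With $r_{ij}:=|x_i-x_j|$, the collision set and its
complement are
\[
 \Coll:=\bigcup_{i<j}\{r_{ij}=0\},\qquad \hX:=\R^m\setminus\Coll.
\]
Let $\pmin$ and $\pmax$ be the smallest and largest masses, and set
\[
 P:=\operatorname{diag}(p_1I_d,\ldots,p_NI_d),\qquad
 R:=\max_{y\in\Omega}|y|,\qquad V(X):=1+|X|^2.
\]

\subsection{Relation to previous work and contributions}

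Apart from the refinements in Remark~\ref{rem:comparison}, the theorems below are due to
\cite{GGZ}. Our contribution lies in the proofs, which we now compare with the earlier ones.

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]
\item \emph{The energy.}
The proof in \cite{GGZ} imports the joint differentiation theorem of de~Gournay, Kahn, and Lebrat
\cite{dGKL} and the strong concavity theorem of Kitagawa, M\'erigot, and Thibert \cite{KMT}. The
former is proved by building a flow which approximately follows a moving cell, and it assumes
$\rho\in W^{1,1}$. We replace the first input by Fubini's theorem and the second by a projection
argument.

The variational construction of balanced cells comes from \cite{AHA}. Two observations that we use
are in \cite{dGKL}: cells of positive volume have nondegenerate interfaces, and $D^2E$ is a Schur
complement. The implicit function theorem is applied to the optimal weights in
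\cite{dGKL,BEPW,GGZ}. When only the weights vary, it is familiar to work with one facet at a time
and to deduce invertibility from the connectedness of the adjacency graph \cite{KMT,MT}; see also
\cite{Jeon} for the first point. Cell masses and moments are differentiated in slopes and intercepts
in \cite{Ruan}, in a study of log-concave sources.

\item \emph{Temperature control.}
The relaxed formulation is that of \cite{WZZ}. Gao, Xu, and Zhou \cite{GXZ} found the Gibbs feedback
and proved a verification theorem for bounded drift, given a $C^2$ solution of the HJB equation.
Exploratory HJB equations are solved by viscosity methods in \cite{TZZ}. The recent classical
solvability theorem of Wang and Zhou \cite{WZ} allows unbounded coefficients, but requires them to
be locally Lipschitz on the whole space and the discount rate to be large. It does not cover the
present problem.

In \cite{GGZ}, collisions are excluded by Girsanov's theorem and a time change. The argument
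continues with localization uniform in the control, continuity of the value function, dynamic
programming, the viscosity property, and a $C^{2,\beta}$ theorem for fully nonlinear equations. The
Hamiltonian is then inverted to gain a derivative of the Laplacian, and a verification argument
concludes. We keep only these last two ideas, and show that the inversion can be used to
\emph{construct} the solution. The techniques involved are classical. Solving a Bellman equation for
the second derivative is standard in dimension one \cite[Chapter~1]{Krylov}. Our construction is an
instance of the method of sub- and supersolutions; compare \cite{AC}. Our Lyapunov function combines
Khasminskii's test \cite{Khas} with the logarithm of McKean's non-attainment argument \cite{McKean},
corrected by a square root which absorbs the drift.

\item \emph{The Euler chain.}
Here \cite{GGZ} appeals to several theorems of \cite{MeynTweedie}. We use the contraction argument
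of Hairer and Mattingly \cite{HM}, which is short enough to give in full. All the pathwise
conclusions then follow from one fact: the orbit is almost surely dense.
\end{enumerate}

\subsection{Main results}

\noindent\textbf{Regularity of the energy.}
Let $U:=\{\Phi\in\R^N:\sum_i\Phi_i=0\}$. The Laguerre cells of $X\in\hX$ and $\Phi\in\R^N$ are
\[
 V_i(X,\Phi):=\Bigl\{y\in\Omega:\tfrac12|y-x_i|^2-\Phi_i\le\tfrac12|y-x_j|^2-\Phi_j
 \text{ for all }j\Bigr\}.
\]
They are called \emph{balanced} if $\nu(V_i)=p_i$ for all $i$.

\begin{theorem}\label{thm:C2}
For each $X\in\hX$, exactly one $\Phi^*(X)\in U$ gives balanced cells. Denote these cells by $V_i$,
and put $F_{ij}:=V_i\cap V_j$ and $c_i(X):=p_i^{-1}\int_{V_i}y\dd\nu$. Then $\Phi^*\in C^1(\hX;U)$,
$E\in C^2(\hX)$, and
\begin{equation}\label{eq:gradient}
 \nabla_{x_i}E(X)=p_i\bigl(x_i-c_i(X)\bigr).
\end{equation}
For $\Xi=(\xi_1,\ldots,\xi_N)\in\R^m$, write $\dot\Phi:=D\Phi^*(X)[\Xi]$ and
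\[
 Q_{ij}[\Xi](y):=(y-x_i)\cdot\xi_i-(y-x_j)\cdot\xi_j+\dot\Phi_i-\dot\Phi_j.
\]
The vector $\dot\Phi$ is the only element of $U$ for which
\begin{equation}\label{eq:linearized}
 \sum_{j\ne i}\int_{F_{ij}}Q_{ij}[\Xi]\,\frac{\rho}{r_{ij}}\dd\HH^{d-1}=0,\qquad i=1,\ldots,N.
\end{equation}
Moreover, $D^2E(X)[\Xi,\Theta]=\Xi\cdot P\Theta-\mathcal Q_X[\Xi,\Theta]$, where
\begin{equation}\label{eq:facet}
 \mathcal Q_X[\Xi,\Theta]:=\sum_{i<j}\int_{F_{ij}}Q_{ij}[\Xi]\,Q_{ij}[\Theta]\,
 \frac{\rho}{r_{ij}}\dd\HH^{d-1}.
\end{equation}
In particular, $\mathcal Q_X$ is symmetric, nonnegative, and continuous in $X$; one has $D^2E\le P$;
and $D^2E$ and $D\Phi^*$ are bounded and uniformly continuous on compact subsets of $\hX$.
\end{theorem}

\noindent\textbf{Temperature control.}
Fix $a\in(0,1)$ and $\vartheta,\lambda>0$. For $\varpi\in\mathcal P([a,1])$, let $\bar u(\varpi)$ be
its mean. Put $\Ent(\varpi):=\int_a^1f\log f\dd u$ if $\varpi$ has a density $f$, and
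$\Ent(\varpi):=+\infty$ otherwise. Let $W$ be the coordinate process on the $m$-dimensional Wiener
space and $(\Fc_t^0)$ its raw filtration. As in \cite{GGZ}, an \emph{admissible control} is an
$(\Fc_t^0)$-progressive process $\pi$ with values in $\mathcal P([a,1])$, and stochastic equations
are solved in the augmented filtration. The state, cost, and value are given by
\begin{gather}
 \mathrm dX_t^\pi=-\nabla E(X_t^\pi)\dd t+\sqrt{2\bar u(\pi_t)}\dd W_t,\qquad X_0^\pi=X\in\hX,
 \label{eq:SDE}\\
 J_\lambda(X;\pi):=\E\int_0^\infty e^{-\vartheta t}\bigl(E(X_t^\pi)+\lambda\Ent(\pi_t)\bigr)\dd t,
 \qquad v_\lambda(X):=\inf_\pi J_\lambda(X;\pi).\notag
\end{gather}
Proposition~\ref{prop:SDE} shows that \eqref{eq:SDE} is well posed for $d\ge2$. For $q\in\R$, define
\[
 \Ham(q):=-\lambda\log\int_a^1e^{-uq/\lambda}\dd u,\qquad
 \varpi_q(\mathrm du):=\frac{e^{-uq/\lambda}\dd u}{\int_a^1e^{-sq/\lambda}\dd s}.
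\]
The HJB equation, for an unknown function $w$, reads
\begin{equation}\label{eq:HJB}
 -\vartheta w-\nabla E\cdot\nabla w+E+\Ham(\Delta w)=0\qquad\text{on }\hX.
\end{equation}

\begin{theorem}\label{thm:HJB}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item One has $0\le v_\lambda\le CV$ for some constant $C$, $v_\lambda\in C^{2,\beta}_\loc(\hX)$ for
every $\beta\in(0,1)$, and $\Delta v_\lambda\in C^1(\hX)$. The function $v_\lambda$ solves
\eqref{eq:HJB} in the classical and viscosity senses, and it is the only $C^2$ solution $w$ with
$w/V$ bounded. It extends to a function in $C^{1,\beta}_\loc(\R^m)$.
\item For $X\in\hX$, the only minimizer of
$\varpi\mapsto\Delta v_\lambda(X)\bar u(\varpi)+\lambda\Ent(\varpi)$ is
$\varpi_\lambda^*(X):=\varpi_{\Delta v_\lambda(X)}$. Its mean is
$\tau_\lambda(X):=\Ham'(\Delta v_\lambda(X))\in(a,1)$, and $h_\lambda:=\sqrt{2\tau_\lambda}$ is a
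$C^1$ function from $\hX$ to $[\sqrt{2a},\sqrt2]$.
\item For $X\in\hX$, the equation
\[
 \mathrm dX_t^*=-\nabla E(X_t^*)\dd t+h_\lambda(X_t^*)\dd W_t,\qquad X_0^*=X,
\]
has a unique global strong solution, and this solution avoids $\Coll$ almost surely. The control
$\pi_t^*:=\varpi_\lambda^*(X_t^*)$ is admissible for a suitable version of $X^*$, and
$J_\lambda(X;\pi^*)=v_\lambda(X)<\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{The Euler chain and its record.}
Given a Borel function $\tau:\hX\to[a,1]$, a step size $\eta>0$, and independent standard Gaussian
vectors $\xi_1,\xi_2,\ldots$ in $\R^m$, consider
\begin{equation}\label{eq:Euler}
 X_{n+1}=X_n-\eta\nabla E(X_n)+\sqrt{2\eta\tau(X_n)}\,\xi_{n+1},\qquad X_0=X\in\hX.
\end{equation}
The record $\widehat X_n$ is the first of $X_0,\ldots,X_n$ to have the least energy among them.

\begin{theorem}\label{thm:Euler}
Let $d\ge1$ and $0<\eta<2/\pmax$. The chain \eqref{eq:Euler} on $\hX$ is Lebesgue-irreducible and
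aperiodic. It has exactly one invariant probability measure $\Pi$, which has full support and a
finite second moment. There are $C<\infty$ and $r\in(0,1)$, independent of $\tau$, such that
\begin{equation}\label{eq:geometric}
 \Bigl|\E_Xf(X_n)-\int f\dd\Pi\Bigr|\le CV(X)r^n
\end{equation}
for all $X\in\hX$, $n\ge0$, and measurable $f$ with $|f|\le V$. From every initial state, almost
surely,
\[
 E(\widehat X_n)\to E_*,\qquad \dist(\widehat X_n,\Mc_*)\to0,\qquad
 (X_n)\text{ has no limit in }\R^m.
\]
In particular, $\widehat X_n\to X_*$ almost surely when $\Mc_*=\{X_*\}$.
\end{theorem}

\begin{remark}\label{rem:comparison}
These statements contain Theorems~1.1--1.3 of \cite{GGZ}. There it is also assumed that
$\rho\in W^{1,1}(\Omega^\circ)$ and $\eta\le\min\{1,\pmin/(4\pmax^2)\}$, the H\"older regularity is
asserted for some $\beta$, and the constants in \eqref{eq:geometric} may depend on $\tau$. The
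uniqueness and extension statements in Theorem~\ref{thm:HJB}(i) are by-products of the present
proof.
\end{remark}

\subsection{Organization and notation}

Sections~\ref{sec:energy}, \ref{sec:control}, and \ref{sec:Euler} prove the three theorems in turn.
Appendix~\ref{app} states the textbook results that we quote: three facts (P1)--(P3) on the Poisson
equation, Schauder's fixed point theorem (S), and It\^o's existence theorem (I). We write $B_r(X)$
for an open ball, $B_r:=B_r(0)$, and $\HH^{d-1}$ for Hausdorff measure, which is counting measure
when $d=1$. The constant $C$ may change from line to line.

\section{Second-order regularity of the energy}\label{sec:energy}

This section proves Theorem~\ref{thm:C2}. We differentiate an integral over an intersection of
half-spaces, apply the result to the dual functional, and then minimize over the weights.

\subsection{Moving half-spaces and the dual functional}

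Let $\Ac$ be the open set of tuples $h=(h_1,\ldots,h_{N-1})$ of affine functions on $\R^d$ such that
each $h_j$ takes both positive and negative values on $\Omega$, and no two are proportional. Put
$\Omega_h:=\Omega\cap\bigcap_j\{h_j\ge0\}$.

\begin{lemma}\label{lem:moving}
For $g\in C(\Omega)$, the function $I(h):=\int_{\Omega_h}g\dd y$ is $C^1$ on $\Ac$, and
\begin{equation}\label{eq:moving}
 DI(h)[\dot h]=\sum_j\int_{\Omega_h\cap\{h_j=0\}}\frac{g\,\dot h_j}{|\nabla h_j|}\dd\HH^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
A function with continuous partial derivatives is $C^1$. By symmetry, it therefore suffices to vary
$h_1$ alone and to check that the derivative is continuous in $h$. Near a given point of $\Ac$,
choose orthonormal coordinates $y=(z,t)\in\R^{d-1}\times\R$ in which $\partial_th_1>0$, and write
$\{h_1=0\}$ as a graph $t=\gamma(z)$. Let $f$ equal $g$ on $\Omega\cap\bigcap_{j\ge2}\{h_j\ge0\}$
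and zero elsewhere. Then
\[
 I(h)=\int\int_{\gamma(z)}^\infty f(z,t)\dd t\dd z,
\]
where $z$ runs over the projection of $\Omega$. When $d=1$ there is no integration in $z$.

The hyperplane $\{h_1=0\}$ meets $\Omega^\circ$, so its intersection with $\partial\Omega$ is the
relative boundary of a convex section. It also differs from every $\{h_j=0\}$ with $j\ge2$. Hence,
for almost every $z$, the point $(z,\gamma(z))$ avoids $\partial\Omega$ and all these other
hyperplanes. At such a point, $f$ is continuous jointly in $y$ and $(h_j)_{j\ge2}$.

The height $\gamma(z)$ is smooth in $(z,h_1)$, with derivative
$-\dot h_1(z,\gamma(z))/\partial_th_1$ in the direction $\dot h_1$. Since $f$ is bounded, the
fundamental theorem of calculus and dominated convergence give
\[
 D_{h_1}I(h)[\dot h_1]=\int\frac{(f\dot h_1)(z,\gamma(z))}{\partial_th_1}\dd z.
\]
This is continuous in $h$, again by dominated convergence. It equals the first term of
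\eqref{eq:moving}, because surface measure on the graph is $|\nabla h_1|\dd z/\partial_th_1$.
\end{proof}

We identify $(X,s)\in\R^m\times\R^N$ with the tuple $\ell$ of affine functions
$\ell_i(y):=x_i\cdot y+s_i$, and do the same for directions of differentiation. Define the convex
function
\[
 \Sd(\ell)=\Sd(X,s):=\int_\Omega\max_i\ell_i\dd\nu-p\cdot s.
\]
If $s_i=\Phi_i-\frac12|x_i|^2$, then $V_i(X,\Phi)$ is the set
$V_i:=\{y\in\Omega:\ell_i(y)=\max_j\ell_j(y)\}$. We again write $F_{ij}:=V_i\cap V_j$. Adding a
common constant to all the $s_i$ changes neither the cells nor $\Sd$.

For $X\in\hX$ and almost every $y$, the maximizing index is unique and is unchanged by small
perturbations of $\ell$. By dominated convergence, $\Sd$ is thus $C^1$ on $\hX\times\R^N$, with
\begin{equation}\label{eq:DS}
 D\Sd(\ell)[k]=\sum_i\int_{V_i}k_i\dd\nu-\sum_ip_ik_i(0).
\end{equation}
In particular $\partial_{s_i}\Sd=\nu(V_i)-p_i$, and the set $\Oc\subset\hX\times\R^N$ on which all
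cells have positive mass is open.

\begin{proposition}\label{prop:dual}
The function $\Sd$ is $C^2$ on $\Oc$, and
\begin{equation}\label{eq:D2S}
 D^2\Sd(\ell)[k,k']=\sum_{i<j}\int_{F_{ij}}(k_i-k_j)(k_i'-k_j')\frac{\rho}{r_{ij}}\dd\HH^{d-1}.
\end{equation}
At each point of $\Oc$, the partial Hessian $D^2_{ss}\Sd$ is positive definite on $U$.
\end{proposition}

\begin{proof}
Let $\ell\in\Oc$. Each $\ell_i$ strictly exceeds all the others somewhere in $\Omega$, so
$\ell_i-\ell_j$ takes both signs for $j\ne i$. No three of the $\ell_i$ lie on a line in the space
of affine functions, since the middle one could never exceed both of the others. Thus
$(\ell_i-\ell_j)_{j\ne i}\in\Ac$ for every $i$. By Lemma~\ref{lem:moving} with $g=k_i\rho$, the
$i$th integral in \eqref{eq:DS} is $C^1$ in $\ell$, and its derivative in the direction $k'$ is
\[
 \sum_{j\ne i}\int_{F_{ij}}k_i\,(k_i'-k_j')\frac{\rho}{r_{ij}}\dd\HH^{d-1}.
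\]
Summing over $i$ gives \eqref{eq:D2S}.

Now let $\psi\in U\setminus\{0\}$, so that $\psi$ is not constant. Let $A$ be the union of the cells
with $\psi_i=\psi_1$, and $A'$ the union of the other cells. These closed sets cover $\Omega$, and
both have interior points, since the cells are convex and have positive volume. Choose a ball $B$
and a vector $e\ne0$ with $B\subset A$ and $B+e\subset A'$. For each $y\in B$, the segment
$[y,y+e]$ is a connected subset of $\Omega$, so it meets $A\cap A'$. The projection of $A\cap A'$
onto $e^\perp$ therefore contains that of $B$, and $\HH^{d-1}(A\cap A')>0$. Hence some $F_{ij}$ with
$\psi_i\ne\psi_j$ has positive measure, and \eqref{eq:D2S} is positive for $k=k'=(0,\psi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C2} and global bounds}

\begin{proof}[Proof of Theorem~\ref{thm:C2}]
There are three steps.

\step{1}{the balancing weights}
For $X\in\hX$,
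\[
 \Sd(X,s)\ge\max_is_i-p\cdot s-R|X|\ge\pmin\bigl(\max_is_i-\min_is_i\bigr)-R|X|,
\]
so $\Sd(X,\cdot)$ attains its minimum on $U$. By convexity and \eqref{eq:DS}, the minimizers are
exactly the $s\in U$ with balanced cells. They form a convex set, and each is isolated by
Proposition~\ref{prop:dual}. There is therefore only one, which we call $s^*(X)$. The same
proposition lets us apply the implicit function theorem to $D_s\Sd=0$ on $U$, so
$s^*\in C^1(\hX;U)$. The vector $\Phi^*(X)$ is the orthogonal projection of
$(s_i^*(X)+\frac12|x_i|^2)_i$ onto $U$. It is thus unique and $C^1$ as well.

\step{2}{duality and the gradient}
Any coupling of $\nu$ and $\mu_X$ is the law of a pair $(Y,x_\iota)$, where $Y$ has law $\nu$ and
the index $\iota$ has law $p$. For $\ell=(X,s^*(X))$,
\[
 \E[x_\iota\cdot Y]=\E[\ell_\iota(Y)]-p\cdot s^*(X)\le\Sd(\ell).
\]
Equality holds when $\iota$ is the index of the balanced cell containing $Y$. Consequently
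\[
 E(X)=\frac12\int|y|^2\dd\nu+\frac12X\cdot PX-\Sd(X,s^*(X)).
\]
Since $D_s\Sd(X,s^*(X))=0$, the chain rule gives
\begin{equation}\label{eq:DE}
 DE(X)[\Theta]=X\cdot P\Theta-D\Sd(X,s^*(X))[(\Theta,0)].
\end{equation}
By \eqref{eq:DS} this is \eqref{eq:gradient}. The right-hand side is $C^1$ in $X$, so
$E\in C^2(\hX)$.

\step{3}{the Hessian}
Put $k^\Xi:=(\Xi,Ds^*(X)[\Xi])$. The relation between $s^*$ and $\Phi^*$ shows that
$k_i^\Xi-k_j^\Xi=Q_{ij}[\Xi]$. Differentiating $D_s\Sd(X,s^*(X))=0$ gives
\begin{equation}\label{eq:orthogonal}
 D^2\Sd[k^\Xi,(0,\psi)]=0\qquad\text{for all }\psi\in\R^N.
\end{equation}
This is \eqref{eq:linearized}, and it determines $\dot\Phi\in U$ because $D^2_{ss}\Sd$ is positive
definite on $U$. Differentiating \eqref{eq:DE} and using \eqref{eq:orthogonal}, we find
\[
 \Xi\cdot P\Theta-D^2E(X)[\Xi,\Theta]=D^2\Sd[k^\Xi,(\Theta,0)]=D^2\Sd[k^\Xi,k^\Theta].
\]
By \eqref{eq:D2S} this is \eqref{eq:facet}. The remaining assertions follow from that formula and
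the continuity of $D^2E$ and $D\Phi^*$.
\end{proof}

We record the global bounds used later. By the triangle inequality for $W_2$, the function
$\sqrt{2E}$ is $1$-Lipschitz on $\R^m$ and differs from $W_2(\delta_0,\mu_X)=\sqrt{X\cdot PX}$ by at
most $R$. Hence $E$ is locally Lipschitz on $\R^m$, tends to infinity with $|X|$, and satisfies
\begin{equation}\label{eq:E-bound}
 0\le E(X)\le|X|^2+R^2.
\end{equation}
Since $|c_i|\le R$, formula \eqref{eq:gradient} gives, on $\hX$,
\begin{equation}\label{eq:drift}
 |\nabla E(X)-PX|\le R,\qquad X\cdot\nabla E(X)\ge\frac{\pmin}2|X|^2-\frac{R^2}2.
\end{equation}

\section{Temperature control through the Poisson equation}\label{sec:control}

This section proves Theorem~\ref{thm:HJB}, so we assume $d\ge2$. We solve the HJB equation first,
then construct the diffusions, and finally identify the solution with $v_\lambda$.

The quantity $q\bar u(\varpi)+\lambda\Ent(\varpi)-\Ham(q)$ is $\lambda$ times the relative entropy
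of $\varpi$ with respect to $\varpi_q$. This gives the Gibbs inequality
\begin{equation}\label{eq:Gibbs}
 \Ham(q)-q\bar u(\varpi)\le\lambda\Ent(\varpi),\qquad
 \text{with equality if and only if }\varpi=\varpi_q.
\end{equation}
Since $\Ham(0)=-\lambda\log(1-a)>0$, the case $q=0$ shows that the running cost is nonnegative.
Also $\Ham'(q)=\bar u(\varpi_q)\in(a,1)$. Hence $G:=\Ham^{-1}$ is a smooth, strictly increasing,
Lipschitz function on $\R$ with $G(0)<0$, and \eqref{eq:HJB} is equivalent to
\begin{equation}\label{eq:Poisson}
 \Delta w=G\bigl(\vartheta w+\nabla E\cdot\nabla w-E\bigr)\qquad\text{on }\hX.
\end{equation}

\subsection{Construction of a classical solution}

\begin{proposition}\label{prop:PDE}
Equation \eqref{eq:Poisson} has a solution $w$ with $0\le w\le CV$ which belongs to
$C^{1,\beta}_\loc(\R^m)\cap C^{2,\beta}_\loc(\hX)$ for every $\beta\in(0,1)$.
\end{proposition}

\begin{proof}
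Choose cutoffs $\chi_n\in C_c^\infty(\hX;[0,1])$ which, on each compact subset of $\hX$, equal one
for large $n$. Put $b_n:=\chi_n\nabla E$, extended by zero to a $C^1$ field on $\R^m$, and
$G_n:=\max\{-n,\min\{G,n\}\}$. We only consider integers $n>2m/\vartheta$.

\step{1}{truncated problems}
We first solve
\begin{equation}\label{eq:truncated}
 \Delta w_n=G_n\bigl(\vartheta w_n+b_n\cdot\nabla w_n-E\bigr)\ \text{ in }B_n,\qquad
 w_n=0\ \text{ on }\partial B_n.
\end{equation}
Map $\varphi\in C^1(\overline B_n)$ to the function which vanishes on $\partial B_n$ and has
Laplacian $G_n(\vartheta\varphi+b_n\cdot\nabla\varphi-E)$. By (P1), this is a continuous map of
$C^1(\overline B_n)$ into itself. Since $|G_n|\le n$, its range is bounded in
$C^{1,\beta}(\overline B_n)$, hence relatively compact. By (S), it has a fixed point $w_n$. The
right-hand side of \eqref{eq:truncated} is then H\"older continuous, so $w_n\in C^2(B_n)$ by (P2).

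\step{2}{a quadratic barrier}
Let $\overline w:=A+|X|^2/\vartheta$. By \eqref{eq:E-bound} and \eqref{eq:drift}, we can fix $A>0$,
independent of $n$, such that
\[
 \vartheta\overline w+b_n\cdot\nabla\overline w-E
 \ge\vartheta A-R^2/\vartheta-R^2>\Ham(2m/\vartheta).
\]
A positive maximum of $w_n-\overline w$ would be attained inside $B_n$. There
$\nabla w_n=\nabla\overline w$, so \eqref{eq:truncated} would give
$\Delta w_n>2m/\vartheta=\Delta\overline w$, which is impossible at a maximum. At a negative minimum
of $w_n$ we would have $\Delta w_n\le G_n(0)<0$, which is also impossible. Thus
$0\le w_n\le\overline w$.

\step{3}{the gradient bound}
Fix $L\ge1$ and let $n>L$. By Step~2 and the bound $|b_n|\le|X|+R$, there is $K$, independent of
$n$, with
\begin{equation}\label{eq:K}
 |w_n|\le K,\qquad|\Delta w_n|\le K(1+|\nabla w_n|)\qquad\text{on }\overline B_L.
\end{equation}
Let $M$ be the maximum of $(L-|X|)|\nabla w_n(X)|$ on $\overline B_L$, attained at $X_0\in B_L$, and
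put $\delta:=L-|X_0|$. For $0<\varepsilon\le\frac12$, we have $|\nabla w_n|\le2M/\delta$ on
$B_{\varepsilon\delta}(X_0)$. Applying (P3) on this ball with $\beta=\frac12$ gives
\[
 \varepsilon M=\varepsilon\delta|\nabla w_n(X_0)|
 \le C_0K\bigl(1+\varepsilon^2\delta^2(1+2M/\delta)\bigr)
 \le C_0K(1+L^2)+2C_0KL\varepsilon^2M.
\]
Choose $\varepsilon$ with $2C_0KL\varepsilon\le\frac12$. The last term is absorbed on the left, and
$M$ is bounded independently of $n$.

\step{4}{passage to the limit}
Since $L$ is arbitrary, Step~3 and \eqref{eq:K} bound $w_n$, $\nabla w_n$, and $\Delta w_n$ on every
ball, uniformly for large $n$. By (P3), the $C^{1,\beta}$ norms are bounded on every ball as well,
for each $\beta\in(0,1)$. A subsequence therefore converges in $C^1_\loc(\R^m)$ to a function
$w\in\bigcap_\beta C^{1,\beta}_\loc(\R^m)$ with $0\le w\le\overline w$. Along it, the right-hand
sides of \eqref{eq:truncated} converge locally uniformly on $\hX$, so \eqref{eq:Poisson} holds in
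distributions. Its right-hand side is in $C^{0,\beta}_\loc(\hX)$, and (P2) gives
$w\in C^{2,\beta}_\loc(\hX)$.
\end{proof}

\subsection{A Lyapunov function for explosion and collisions}

The generator at temperature $u\in[a,1]$ is $\Lc_u:=u\Delta-\nabla E\cdot\nabla$.

\begin{lemma}\label{lem:Lyapunov}
For a sufficiently large constant $C_1$, the function
\[
 \Lambda(X):=C_1+|X|^4-\sum_{i<j}\bigl(\log r_{ij}+2\sqrt{r_{ij}}\bigr)
\]
has compact sublevel sets in $\hX$ and satisfies $V^2\le4\Lambda$ and
$\Lc_u\Lambda\le\vartheta\Lambda$ for all $u\in[a,1]$.
\end{lemma}

\begin{proof}
Let $f(r):=-\log r-2\sqrt r$. Since $f(r_{ij})\ge-2r_{ij}\ge-4|X|$, we have
$\Lambda\ge C_1-C+\frac12|X|^4$, with $C$ independent of $C_1$. This gives $V^2\le4\Lambda$ for
large $C_1$. On a sublevel set, $|X|$ is bounded, so each $f(r_{ij})$ is bounded above and each
$r_{ij}$ is bounded away from zero. The sublevel sets are thus compact in $\hX$.

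Fix a pair and write $r=r_{ij}$. Since $f'<0$ and $d\ge2$,
\[
 \Delta_X\bigl(f(r)\bigr)=2\Bigl(f''+\frac{d-1}rf'\Bigr)\le2\Bigl(f''+\frac{f'}r\Bigr)=-r^{-3/2}.
\]
Using $|\nabla r|=\sqrt2$, \eqref{eq:drift}, and Young's inequality, we obtain
\[
 \Lc_u\bigl(f(r)\bigr)\le-ar^{-3/2}+\sqrt2\,(|X|+R)\bigl(r^{-1}+r^{-1/2}\bigr)\le C(1+|X|^3).
\]
On the other hand, \eqref{eq:drift} gives
\[
 \Lc_u|X|^4=4|X|^2\bigl(u(m+2)-X\cdot\nabla E\bigr)\le-2\pmin|X|^4+C|X|^2.
\]
The quartic term dominates, so $\Lc_u\Lambda$ is bounded above by a constant independent of $u$ and
$C_1$. It remains to enlarge $C_1$.
\end{proof}

\begin{proposition}\label{prop:SDE}
Consider the equation $\mathrm dX_t=-\nabla E(X_t)\dd t+\sqrt{2u_t}\dd W_t$ with $X_0=X\in\hX$,
where either $(u_t)$ is a given progressive process with values in $[a,1]$, or $u_t=\tau(X_t)$ with
$\tau\in C^1(\hX;[a,1])$. It has a pathwise unique global strong solution, which stays in $\hX$. The
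stopping times $\sigma_n:=n\wedge\inf\{t:\Lambda(X_t)\ge n\}$ increase to infinity almost surely,
and
\begin{equation}\label{eq:transversality}
 \E\bigl[e^{-\vartheta\sigma_n}V(X_{\sigma_n})\bigr]\longrightarrow0.
\end{equation}
\end{proposition}

\begin{proof}
Let $n>\Lambda(X)$. Multiply the coefficients by a function in $C_c^\infty(\hX)$ which equals one on
$\{\Lambda\le n\}$, and apply (I). This gives a unique solution up to $\sigma_n$, and these
solutions are consistent in $n$. It\^o's formula and Lemma~\ref{lem:Lyapunov} give
$\E[e^{-\vartheta\sigma_n}\Lambda(X_{\sigma_n})]\le\Lambda(X)$. Since $\Lambda(X_{\sigma_n})=n$ on
$\{\sigma_n<n\}$, it follows that
\[
 \E\bigl[e^{-\vartheta\sigma_n}\bigr]\le e^{-\vartheta n}+\Lambda(X)/n.
\]
Hence $\sigma_n\uparrow\infty$ almost surely, so the solution is global and stays in $\hX$. Finally,
$V(X_{\sigma_n})\le2\sqrt n$, and the same estimate yields \eqref{eq:transversality}.
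\end{proof}

\subsection{Verification and proof of Theorem~\ref{thm:HJB}}

\begin{proof}[Proof of Theorem~\ref{thm:HJB}]
Let $w\in C^2(\hX)$ be any solution of \eqref{eq:HJB} with $w/V$ bounded. One exists by
Proposition~\ref{prop:PDE}. We show that $w=v_\lambda$.

\step{1}{the lower bound}
For an admissible control $\pi$, It\^o's formula and \eqref{eq:HJB} give
\begin{equation}\label{eq:Ito}
 w(X)=\E\bigl[e^{-\vartheta\sigma_n}w(X_{\sigma_n}^\pi)\bigr]
 +\E\int_0^{\sigma_n}e^{-\vartheta t}
 \bigl(E+\Ham(\Delta w)-\bar u(\pi_t)\Delta w\bigr)(X_t^\pi)\dd t.
\end{equation}
The first term tends to zero by \eqref{eq:transversality}. By \eqref{eq:Gibbs}, the integrand is at
most the discounted running cost, which is nonnegative. Hence $w(X)\le J_\lambda(X;\pi)$.

\step{2}{the feedback attains the bound}
The right-hand side of \eqref{eq:Poisson} is $C^1$, because $w$ and $E$ are $C^2$. Thus $\Delta w$
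and $\tau:=\Ham'(\Delta w)$ are $C^1$ on $\hX$. Proposition~\ref{prop:SDE} gives a unique global
collision-free solution $X^*$ with $u_t=\tau(X_t^*)$.

We may take $X^*$ to be $(\Fc_t^0)$-progressive. Indeed, the augmentation of the Brownian filtration
only adds null sets, so for each dyadic $t$ there is an $\Fc_t^0$-measurable $Y_t$ equal to $X_t^*$
almost surely. Take $\lim_kY_{2^{-k}\lfloor2^kt\rfloor}$ where this limit exists in $\hX$, and $X$
elsewhere. This process is $(\Fc_t^0)$-progressive and indistinguishable from $X^*$.

The control $\pi_t^*:=\varpi_{\Delta w(X_t^*)}$ is then admissible. Since
$\bar u(\pi_t^*)=\tau(X_t^*)$, pathwise uniqueness gives $X^{\pi^*}=X^*$. For this control, equality
holds in \eqref{eq:Gibbs}, and monotone convergence in \eqref{eq:Ito} gives
$w(X)=J_\lambda(X;\pi^*)$.

\step{3}{conclusion}
We have proved that $w=v_\lambda$, together with (iii), the uniqueness in (i), and the regularity of
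$\Delta v_\lambda$ and $\tau_\lambda$. The growth and H\"older regularity in (i) come from
Proposition~\ref{prop:PDE}. A classical solution is a viscosity solution because $\Ham$ is
increasing. Part (ii) follows from \eqref{eq:Gibbs} and $a<\Ham'<1$.
\end{proof}

\section{Ergodicity of the Euler chain and convergence of the record}\label{sec:Euler}

This section uses only \eqref{eq:drift} and the continuity and coercivity of $E$. Step~2 below is
the argument of \cite{HM}.

\begin{proof}[Proof of Theorem~\ref{thm:Euler}]
The transition law $T(X,\cdot)$ is Gaussian, with mean $X-\eta\nabla E(X)$ and covariance
$2\eta\tau(X)I_m$. It is equivalent to Lebesgue measure for every $X$. The chain therefore stays in
$\hX$ and is Lebesgue-irreducible and aperiodic.

\step{1}{drift and overlap}
Put $\kappa:=\max_i|1-\eta p_i|<1$. By \eqref{eq:drift}, the mean has norm at most
$\kappa|X|+\eta R$. Convexity of the square then gives
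\[
 TV\le\kappa V+K,\qquad K:=1+\frac{\eta^2R^2}{1-\kappa}+2\eta m.
\]
Let $L:=4K/(1-\kappa)$. For $V(X)\le L$, the means are bounded and the variances lie in
$[2\eta a,2\eta]$, so the densities have a common positive lower bound on $B_1$. All these laws thus
dominate one measure of mass $\alpha\in(0,1)$, independent of $\tau$.

\step{2}{contraction}
Set $\varepsilon:=\alpha/(2K)$ and $\|\zeta\|:=\int(1+\varepsilon V)\dd|\zeta|$ for signed measures
$\zeta$. With $S:=V(X)+V(Y)$, Step~1 gives
\[
 \|T(X,\cdot)-T(Y,\cdot)\|\le2-2\alpha\mathbf 1_{\{S\le L\}}+\varepsilon(\kappa S+2K)\le
 \begin{cases}
  2-\alpha+\varepsilon\kappa S,&S\le L,\\
  2+\varepsilon\frac{1+\kappa}2S,&S>L.
 \end{cases}
\]
In both cases this is at most $r(2+\varepsilon S)$, where
\[
 r:=\max\Bigl\{1-\frac\alpha2,\ \frac{2+\varepsilon(1+\kappa)L/2}{2+\varepsilon L}\Bigr\}<1.
\]
If $\zeta\ne0$ has total mass zero, we integrate this bound against
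$\zeta^+(\mathrm dX)\zeta^-(\mathrm dY)/\zeta^+(\hX)$ and obtain $\|\zeta T\|\le r\|\zeta\|$.

Thus $T$ is a contraction on the complete metric space of probability measures of finite norm. Its
fixed point $\Pi$ satisfies $\int V\dd\Pi\le K/(1-\kappa)$, and
$\|\delta_XT^n-\Pi\|\le r^n\|\delta_X-\Pi\|$ gives \eqref{eq:geometric}. If $\Pi'$ is any invariant
probability measure, then $\Pi'(A)=\int T^n(X,A)\,\Pi'(\mathrm dX)\to\Pi(A)$ for every Borel set
$A$, so $\Pi'=\Pi$. Finally, $\Pi=\Pi T$ gives positive mass to every nonempty open set.

\step{3}{the orbit is dense}
Let $O\subset\hX$ be nonempty and open, and let $\Gamma$ be the event that $X_n\in O$ infinitely
often. For every initial state, $\P_X(\Gamma)\ge\lim_nT^n(X,O)=\Pi(O)$. By L\'evy's zero--one law
and the Markov property,
\[
 \mathbf 1_\Gamma=\lim_n\P_{X_n}(\Gamma)\ge\Pi(O)>0\qquad\text{almost surely}.
\]
Letting $O$ run through a countable base, we see that $(X_n)$ is almost surely dense in $\hX$, and
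hence in $\R^m$. A dense sequence has no limit. By continuity of $E$, it also satisfies
$E(\widehat X_n)\downarrow\inf_nE(X_n)=E_*$. The records are bounded by coercivity, and all their
limit points lie in $\Mc_*$. Hence $\dist(\widehat X_n,\Mc_*)\to0$.
\end{proof}

\appendix

\section{Classical results used in Section~\ref{sec:control}}\label{app}

In the first three statements, $\beta\in(0,1)$ is arbitrary and $\Delta$ is understood in the sense
of distributions.

\begin{enumerate}[leftmargin=3em]
\item[(P1)] Let $B\subset\R^m$ be a ball and $f\in C(\overline B)$. Exactly one
$w\in C^{1,\beta}(\overline B)$ satisfies $\Delta w=f$ in $B$ and $w=0$ on $\partial B$. Moreover,
$\|w\|_{C^{1,\beta}(\overline B)}\le C(B,\beta)\sup_B|f|$. See
\cite[Theorems~8.16, 8.33, and 8.34]{GT}.

\item[(P2)] If $O\subset\R^m$ is open, $w\in C^1(O)$, and $\Delta w\in C^{0,\beta}_\loc(O)$, then
$w\in C^{2,\beta}_\loc(O)$. See \cite[Lemma~4.2 and Theorem~4.6]{GT}, together with Weyl's lemma.

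\item[(P3)] There is $C_0=C_0(m,\beta)$ such that every $w\in C^2(\overline{B_r(X)})$ satisfies
\[
 r\sup_{B_{r/2}(X)}|\nabla w|+r^{1+\beta}[\nabla w]_{C^{0,\beta}(B_{r/2}(X))}
 \le C_0\Bigl(\sup_{B_r(X)}|w|+r^2\sup_{B_r(X)}|\Delta w|\Bigr).
\]
See \cite[Theorem~3.9 or Theorem~8.32]{GT}.

\item[(S)] A continuous map of a Banach space into itself with relatively compact range has a fixed
point. See \cite[Corollary~11.2]{GT}.

\item[(I)] Suppose that the coefficients of an It\^o equation are bounded, progressively measurable,
and Lipschitz in the state uniformly in $(t,\omega)$. Then the equation has a global strong solution
from every initial point. Two processes with the same initial point which solve it up to a stopping
time coincide up to that time. See \cite[Chapter~2]{Krylov}.
\end{enumerate}

\end{document}
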